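# The price of smoothness in subgaussian importance weighting

Claude

*Autonomous unpublished manuscript*

**Keywords:** Off-policy estimation; Importance weighting; Power mean transformation; Subgaussian concentration; Markov's polynomial inequality

## Abstract

The *power mean* (PM) correction of Metelli, Russo, and Restelli shows that an off-policy estimator can be both subgaussian and differentiable in the target policy. We ask how smooth such an estimator can be. Consider $n$ samples, importance weights with second moment at most $I$, and confidence $1-\delta$. We prove that the minimax error among estimators that are polynomials of degree $D$ in the target policy is, up to universal constants,

$$\min\left\{1,\ \sqrt{\frac{I\log(1/\delta)}{n}}+\frac1{D^2}\sqrt{\frac{I}{n\delta}}\right\}.$$

Hence a polynomial can be subgaussian, and the degree it needs is of order $(\delta\log(1/\delta))^{-1/4}$. For $n\ge I/\delta$, we also determine the minimax error under a bound on a derivative of any order $r\ge2$. Between the subgaussian and Chebyshev rates, the optimal product of error and curvature is of order $I/(n\delta)$. The lower bounds assume nothing about how the estimator uses the data. The upper bounds are attained by a polynomial version of the PM estimator, whose curvature improves on that of the harmonic PM by a factor $\log(1/\delta)$.

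## 1. Introduction

Off-policy estimation evaluates a target policy with samples drawn from a behavioral one. The quantity to be estimated is linear in the target policy, and so is the vanilla *importance weighting* (IW) estimator. However, when the weights only have a finite variance, the error of IW grows as $\delta^{-1/2}$ with the confidence parameter [1, Theorem 4.2]. Truncating the weights reduces this to $\sqrt{\log(1/\delta)}$ [16], but destroys differentiability, which matters when the policy is learned by gradient methods. Metelli et al. [1] obtained both properties with the PM correction.

Differentiability is only a qualitative requirement, since any corner can be rounded off at a negligible cost. An optimizer needs quantitative smoothness. For example, the step size of a mixture update is governed by the second derivative along segments of policies [10,11]. This raises the question studied here: *how much must an estimator bend, as a function of the target policy, to improve on the concentration of IW?* We measure bending by polynomial degree and by the size of derivatives. The first measure turns out to determine the second.

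**Original contributions.**

- We prove a minimax lower bound for all estimators of a given degree. It rests on a form of Markov's polynomial inequality that tolerates an exceptional set (Section 3).
- We construct a polynomial version of the PM estimator that matches this bound at every degree, with no logarithmic loss (Section 4).
- We deduce the minimax error under a bound on the $r$-th derivative, with constants independent of $r$ (Section 5).

Section 6 discusses earlier work. The proofs of the three lemmas are in Appendix A.

## 2. Preliminaries

This section introduces the problem (Section 2.1), the notions of smoothness (Section 2.2), and the classical inequalities we use (Section 2.3).

### 2.1. Off-policy estimation

Let $Q$ be a known behavioral distribution on $\mathcal Y$ and let $f:\mathcal Y\to[-1,1]$ be unknown. We observe $(y_i,f(y_i))_{i\in[n]}$, with the $y_i$ drawn independently from $Q$. A target $P\ll Q$ has importance weight $\omega=p/q$, dissimilarity $I_2(P\|Q)=\mathbb E_Q[\omega^2]$, and value $\mu(P)=\mathbb E_P[f]$. Targets range over the convex set

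$$\mathcal P=\{P\ll Q:\ I_2(P\|Q)\le I\}.$$

Throughout, $I\ge3$ and $0<\delta\le1/100$. We write

$$L=\log\frac1\delta,\qquad S=\sqrt{\frac{IL}{n}},\qquad R=\sqrt{\frac{I}{n\delta}}.\tag{1}$$

We call $S$ the *subgaussian rate* and $R$ the *Chebyshev rate*. The IW estimator $\frac1n\sum_i\omega(y_i)f(y_i)$ attains $R$. Replacing $\omega$ with the harmonic PM weight

$$\omega_{\lambda,-1}=\frac{\omega}{1-\lambda+\lambda\omega},\qquad \lambda=\sqrt{\frac{2L}{nI}},\tag{2}$$

gives error $\mathcal O(S)$ [1, Section 5.2]. The symbols $\asymp$, $\gtrsim$, and $\mathcal O$ hide universal constants only.

### 2.2. Degree and smoothness

An *estimator* maps the data, and possibly independent randomness, to a function $\widehat\mu:\mathcal P\to\mathbb R$. It may depend on $Q,I,n,\delta$. It is *$(\epsilon,\delta)$-accurate* if

$$\mathbb P\big(|\widehat\mu(P)-\mu(P)|>\epsilon\big)\le\delta\quad\text{for every } f \text{ and every } P\in\mathcal P.$$

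A *segment* is a family $P_t=(1-t)P_0+tP_1$, $t\in[0,1]$, with $P_0,P_1\in\mathcal P$.

**Definition 2.1** *(Degree and Smoothness).* An estimator has *degree at most $D$* if, for every dataset and every segment, $t\mapsto\widehat\mu(P_t)$ is a polynomial of degree at most $D$. It is *$(r,\kappa,\delta)$-smooth* if it is of class $C^r$ on the convex hull of any finitely many targets and, for every $f$ and every fixed segment,

$$\mathbb P\Big(\sup_{t\in[0,1]}\Big|\frac{\mathrm d^r}{\mathrm dt^r}\widehat\mu(P_t)\Big|>\kappa\Big)\le\delta.$$

For $r=2$, we call the least such $\kappa$ the *curvature*.

The minimax error $\epsilon^*_D$ is the supremum over $(\mathcal Y,Q)$ of the infimum of those $\epsilon$ for which an $(\epsilon,\delta)$-accurate estimator of degree at most $D$ exists. We define $\epsilon^*_{r,\kappa}$ in the same way for $(r,\kappa,\delta)$-smooth estimators.

### 2.3. Classical inequalities

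For a polynomial $p$ of degree at most $d$,

$$\sup_{[0,1]}|p^{(r)}|\le\frac{(2d^2)^r}{r!}\sup_{[0,1]}|p|,\tag{3}$$

$$\sup_{[0,1]}p^2\le(d+1)^2\int_0^1p^2.\tag{4}$$

The first follows from the Markov brothers' inequality [3], and the second from the Legendre expansion. A trigonometric polynomial $H$ of degree at most $d$ satisfies $\|H^{(k)}\|_\infty\le d^k\|H\|_\infty$ [3].

For independent $X_i$ with $|X_i|\le b$ and $\sum_i\mathbb EX_i^2\le v$, Bernstein's inequality [4, Theorem 2.10] gives

$$\mathbb P\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>\sqrt{2vu}+\frac{bu}3\Big)\le2e^{-u}.\tag{5}$$

We also use the bound $j!\ge((j+1)/e)^j$.

## 3. Minimax lower bound for polynomial estimators

In this section, we show that degree $D$ can improve the Chebyshev rate by a factor of order $D^2$ at most. An accurate estimator must respond to small changes in the weight of an observed point. It must also stay bounded when that weight becomes very large. Markov's inequality limits how well a polynomial can do both.

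Accuracy holds only with high probability at each target, so the polynomial may be large on some set of weights. The following lemma accounts for that set.

**Lemma 3.1** *(Markov's Inequality with an Exceptional Set). There is a universal constant $C_0$ such that, for every $D\ge1$, every real polynomial $p$ of degree at most $D$, and every $h\in(0,1]$,*

$$\min\{2,|p(h)-p(0)|\}\le C_0D^2h\left(1+\int_h^1\mathbb 1\{|p(x)|>1\}\frac{\mathrm dx}{x^2}\right).\tag{6}$$

The right-hand side is affine in the indicator of failure, so we can take its expectation without a union bound.

**Theorem 3.1** *(Minimax Lower Bound). There is a universal constant $c\in(0,1)$ with the following property. For all integers $n,D\ge1$, there exist a finite set $\mathcal Y$ and a distribution $Q$ of full support such that every $(\epsilon,\delta)$-accurate estimator of degree at most $D$ has*

$$\epsilon\ge c\min\Big\{1,\ S+\frac R{D^2}\Big\}.\tag{7}$$

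**Proof.** *Step 1: the subgaussian term.* We use the two-point construction of [1, Theorem 3.1]. On $\{0,1\}$, let

$$Q(1)=q=\tfrac14\min\{L/n,1/I\},\qquad P(1)=\sqrt{Iq/3},\qquad f=\pm\mathbb 1_{\{1\}}.$$

Then $I_2(P\|Q)\le I/3+2\le I$, and the two possible values are $\pm\min\{1,S\}/\sqrt{12}$. The point $1$ is unobserved with probability $(1-q)^n\ge e^{-2qn}\ge\sqrt\delta>2\delta$. So no estimator of any kind is $(\epsilon,\delta)$-accurate with $\epsilon\le\frac14\min\{1,S\}$.

It remains to find an instance that rules out

$$\epsilon=c_0\min\{1,R/D^2\},\qquad c_0=\frac1{300(C_0+1)}.$$

The harder of the two instances then gives (7) with $c=c_0/2$. If $\epsilon<\frac14\sqrt{I/n}$, the instance above suffices. We therefore assume $\epsilon\ge\frac14\sqrt{I/n}$.

*Step 2: the instance.* Set

$$q=\frac\delta n,\qquad \eta=\sqrt{\frac{Iq}{12}}=\frac{\delta R}{\sqrt{12}},\qquad K=\Big\lceil\Big(\frac{16\epsilon}\eta\Big)^2\Big\rceil,\qquad h=\frac1{\sqrt K}.$$

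These choices give

$$K\ge19200,\qquad 16\epsilon\le\eta\sqrt K\le17\epsilon,\qquad \delta\sqrt K\le59\epsilon/R.\tag{P.1}$$

Let $\mathcal Y=\{0\}\cup[K]$, with $Q(a)=q$ for $a\in[K]$ and $f(0)=0$. Note that $Kq=12K\eta^2/I\le1/2$.

For $w\in[0,1]^K$ with $\|w\|_2^2\le4$, let $P_w(a)=\eta w_a$, with the remaining mass at $0$. This is a distribution because $\eta\|w\|_1\le2\eta\sqrt K\le1$. It belongs to $\mathcal P$ because $I_2(P_w\|Q)\le4\eta^2/q+2\le I$.

Suppose that $\widehat\mu$ is $(\epsilon,\delta)$-accurate and has degree at most $D$.

*Step 3: a family of priors.* Fix $\tau\in[-1,1]$. Draw the following variables independently over $a\in[K]$ and independently of the $y_i$:

- a uniform sign $f(a)$, and a bit $\beta_a$ with $\mathbb P(\beta_a=1\mid f(a))=(1+\tau f(a))/2$;
- independently of these, a *spike* $\xi_a$ with density $1/(Kx^2)$ on $[h,1]$ and its remaining mass at $0$.

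Put $w_a=\xi_a$ if $\xi_a>0$, and $w_a=h\beta_a$ otherwise. We have $\mathbb P(\xi_a>0)\le h$ and $\mathbb E\sum_a\xi_a^2\le1$. Applying accuracy conditionally on $(w,f)$ gives

$$\mathbb P_\tau\big(\|w\|_2^2\le4,\ |\widehat\mu(P_w)-\mu(P_w)|>\epsilon\big)\le\delta.\tag{P.2}$$

Let $O\subseteq[K]$ be the set of observed points, so that $\mathbb E|O|\le K\delta$. Define

$$\mathcal E=\Big\{\sum_a\xi_a^2\le2\ \text{ and }\ \xi_a=0\text{ for all }a\in O\Big\}.$$

By (P.1), $\mathbb P(\mathcal E)\ge\frac12-K\delta h\ge\frac14$. On $\mathcal E$ we have $\|w\|_2^2\le3$. Let $\Phi(w)$ be $\widehat\mu(P_w)/\epsilon$ clipped to $[-1,1]$, and let $g(\tau)=\mathbb E_\tau[\mathbb 1_{\mathcal E}\Phi(w)]$. The function $g$ is a polynomial.

*Step 4: $g$ has a large derivative somewhere.* Let $\tau=\pm1$. The variable $\tau\eta\sum_aw_af(a)$ has mean $\mathbb P(\xi_1=0)\,\eta\sqrt K/2\ge\eta\sqrt K/4$ and variance at most $2\eta^2$. By Chebyshev's inequality, it is at least $\eta\sqrt K/8\ge2\epsilon$, except with probability $128/K$.

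On $\mathcal E$ this variable equals $\tau\mu(P_w)$. Together with (P.2), this gives

$$\tau g(\tau)\ge\frac14-2\Big(\delta+\frac{128}K\Big)\ge\frac15.$$

Hence $g'(\tau)\ge1/5$ for some $\tau\in(-1,1)$.

*Step 5: $g$ has a small derivative everywhere.* Condition on the data, on $\xi$, and on the internal randomness of the estimator. The law of these variables does not depend on $\tau$. The bits remain independent, with parameter $(1+\tau f(a))/2$ for $a\in O$ and $1/2$ for $a\notin O$. Write $w^{a\to x}$ for $w$ with coordinate $a$ set to $x$. Differentiating the product measure gives

$$g'(\tau)=\frac12\,\mathbb E_\tau\Big[\mathbb 1_{\mathcal E}\sum_{a\in O}f(a)\big(\Phi(w^{a\to h})-\Phi(w^{a\to0})\big)\Big].\tag{P.3}$$

Define the events

$$\mathcal E_a=\Big\{a\in O,\ \ \sum_{a'\ne a}\xi_{a'}^2\le2,\ \ \xi_{a'}=0\text{ for all }a'\in O\setminus\{a\}\Big\}.$$

The event $\mathcal E_a$ contains $\mathcal E\cap\{a\in O\}$. On it, $\|w^{a\to x}\|_2^2\le4$ for every $x\in[0,1]$. Therefore

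$$p_a(x)=\frac{\widehat\mu(P_{w^{a\to x}})-\mu(P_{w^{a\to x}})}{\epsilon}$$

is a polynomial of degree at most $D$. Let $Z_a$ be the integral in (6) for $p_a$. Between $x=0$ and $x=h$, the value $\mu/\epsilon$ changes by $\eta h/\epsilon\le h$. Lemma 3.1 then yields

$$|\Phi(w^{a\to h})-\Phi(w^{a\to0})|\le h+C_0D^2h(1+Z_a).\tag{P.4}$$

The pair $(\mathcal E_a,p_a)$ is independent of $\xi_a$, whose density on $[h,1]$ is $1/(Kx^2)$. Consequently,

$$\frac1K\mathbb E_\tau[\mathbb 1_{\mathcal E_a}Z_a]=\mathbb P_\tau\big(\mathcal E_a,\ \xi_a>0,\ |\widehat\mu(P_w)-\mu(P_w)|>\epsilon\big).$$

The events on the right are disjoint, since each says that $a$ is the only observed spike. By (P.2), $\sum_a\mathbb E_\tau[\mathbb 1_{\mathcal E_a}Z_a]\le K\delta$. Inserting this and (P.4) into (P.3), and using $\mathbb E|O|\le K\delta$ and (P.1), we obtain

$$g'(\tau)\le(C_0+1)D^2hK\delta\le59(C_0+1)\frac{D^2\epsilon}R\le\frac{59}{300}<\frac15.$$

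This contradicts Step 4. □

The anti-concentration bounds of [1, Section 4] concern two specific estimators. Theorem 3.1 allows the estimator to couple the samples, to randomize, and to inspect the target at unobserved points.

## 4. Polynomial power-mean correction

We now construct a matching estimator (Section 4.1) and prove its concentration (Section 4.2).

### 4.1. Polynomial power mean importance weight

The Fejér polynomial $F_N$, of degree $N-1$, is defined by $F_N(\sin^2\theta)=\big(\frac{\sin N\theta}{N\sin\theta}\big)^2$. It satisfies

$$F_N(0)=1,\qquad 0\le F_N(v)\le\min\Big\{1,\frac1{N^2v}\Big\}\quad\text{for }v\in[0,1].\tag{8}$$

A first attempt is the weight $\omega F_D(\omega/W)$ with $W=\sqrt{nI/\delta}$, which acts on $[0,W]$ like a cap at $W/D^2$. Lowering this cap to the usual level $\sqrt{nI/L}$ takes degree $(L/\delta)^{1/4}$, a factor $\sqrt L$ above the lower bound.

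To remove this factor, we let each weight be corrected strongly only when the *other* weights are unusually large. Since $\mathbb E_Q[\omega]=1$ is known, elementary symmetric polynomials can detect that situation. They are multilinear, so they still have finite variance.

Fix $\epsilon\in[S,1/40]$ and put

$$m=\frac{n\epsilon^2}I\ge L,\qquad x_i=\frac{\omega(y_i)}{n\epsilon},\qquad \psi(x)=\frac x{1+mx},\qquad \varphi(x)=x-\psi(x)=\frac{x^2}{x+1/m}.$$

With $\lambda=\epsilon/(I+\epsilon)$, we have $n\epsilon\,\psi(x_i)=(1-\lambda)\,\omega_{\lambda,-1}(y_i)$. Thus $\psi$ is a rescaled harmonic PM weight, and $\varphi$ is the mass that the correction removes.

Let $\sigma_j$ be the $j$-th elementary symmetric polynomial, with $\sigma_0=1$. Let $z_{-i}$ denote the vector $z$ without coordinate $i$.

**Definition 4.1** *(Polynomial PM Estimator).* Let $J=\lfloor\sqrt m\rfloor$. For $i\in[n]$ and $0\le j\le J$, set

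$$z_i=x_i-\frac1{n\epsilon}+\frac{40}n,\qquad u_{ij}=\Big(x_i+\frac1m\Big)\,j!\,\sigma_j(z_{-i}),$$

$$U_j=16\cdot200^j\,\frac R\epsilon,\qquad N_j=\Big\lceil4\cdot2^{-j}\sqrt{R/\epsilon}\Big\rceil,\qquad \Gamma_i=\prod_{j=0}^JF_{N_j}\Big(\frac{u_{ij}}{U_j}\Big).$$

The estimator is

$$\widehat\mu_\epsilon(P)=\epsilon\sum_{i\in[n]}\big(\psi(x_i)+\varphi(x_i)\Gamma_i\big)f(y_i).\tag{9}$$

For $\epsilon>1/40$, we set $\widehat\mu_\epsilon=0$.

The value $\Gamma_i=1$ gives the vanilla weight, and $\Gamma_i=0$ gives the corrected one. Although $\psi$ and $\varphi$ are rational functions, their poles cancel:

$$\psi(x_i)+\varphi(x_i)\Gamma_i=x_i-x_i^2\,\frac{1-\Gamma_i}{x_i+1/m}.$$

Indeed, $x_i+1/m$ divides $1-\Gamma_i$ because $F_N(0)=1$. So (9) is a polynomial in the observed weights, and its degree is at most

$$1+\sum_{j=0}^J(j+1)(N_j-1)\le1+16\sqrt{R/\epsilon}.\tag{10}$$

### 4.2. Concentration properties

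The first lemma collects the probabilistic facts we need. The second will ensure that the arguments of the Fejér polynomials are nonnegative.

**Lemma 4.1.** *Let $\epsilon\in[S,1/40]$, and fix $f$ and a segment $(P_t)$. With probability at least $1-\delta$, the following hold at all targets $P_t$ simultaneously:*

*(i) $\big|\sum_i\psi(x_i)g(y_i)-\mathbb E_{P_t}[g]/\epsilon\big|\le17$ for $g=f$ and for $g=1$;*

*(ii) $\sum_i\psi(x_i)^2\le9/m$;*

*(iii) $|u_{ij}|\le U_j$ for all $i\in[n]$ and $0\le j\le J$.*

**Lemma 4.2.** *If a real vector $v$ satisfies $\sum_lv_l\ge3J\|v\|_2$, then $\sigma_j(v)\ge0$ for $0\le j\le J$.*

**Theorem 4.1** *(Concentration of the Polynomial PM Estimator). Let $\epsilon\ge S$ and $C_1=3\cdot10^4$. The estimator $\widehat\mu_\epsilon$ has degree at most $1+16\sqrt{R/\epsilon}$. For every $Q$, every $f$, and every segment, with probability at least $1-\delta$,*

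$$\sup_{t\in[0,1]}|\widehat\mu_\epsilon(P_t)-\mu(P_t)|\le C_1\epsilon.\tag{11}$$

**Proof.** The case $\epsilon>1/40$ is trivial. Otherwise, the degree bound is (10). Work on the event of Lemma 4.1, fix $t$, and write $\varphi_i=\varphi(x_i)\ge0$. By (i), it suffices to show that $\Gamma_i\ge0$ and

$$\sum_i\varphi_i\Gamma_i\le2B,\qquad B=10^4.\tag{P.5}$$

*Step 1: positivity.* Write $z_l=b_l+\varphi_l$, where $b_l=\psi(x_l)-\big(\frac1{n\epsilon}-\frac{40}n\big)$. By (i) with $g=1$, we have $\sum_lb_l\ge23$. By (ii) and $\epsilon\le1/40$,

$$\|b\|_2\le\frac3{\sqrt m}+\frac1{\sqrt n\,\epsilon}\le\frac4{\sqrt m}.$$

After deleting at most $J+1$ coordinates of $b$, the sum is still at least $23-8\ge3J\|b\|_2$. Lemma 4.2 therefore applies to every such subvector. Expanding by multilinearity, for $j\le J$,

$$\sigma_j(z_{-i})=\sum_{T\subseteq[n]\setminus\{i\},\ |T|\le j}\Big(\prod_{l\in T}\varphi_l\Big)\,\sigma_{j-|T|}\big(b_{-(T\cup\{i\})}\big)\ \ge\ \sigma_j(\varphi_{-i})\ \ge\ 0.$$

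With (iii), this gives $u_{ij}/U_j\in[0,1]$. Since $U_j/N_j^2\le800^j$, it follows from (8) that

$$0\le\Gamma_i\le\min\left\{1,\ \frac{800^j}{(x_i+1/m)\,j!\,\sigma_j(\varphi_{-i})}\right\}\qquad\text{for }0\le j\le J.\tag{P.6}$$

*Step 2: the remaining mass.* Call $k$ *feasible* if there are $k$ disjoint sets of indices on each of which $\sum_l\varphi_l\ge B/k$. If $j+1$ is feasible, then for each $i$ at least $j$ of these sets avoid $i$. Hence

$$j!\,\sigma_j(\varphi_{-i})\ge j!\Big(\frac B{j+1}\Big)^j\ge\Big(\frac Be\Big)^j\ge3200^j,$$

and (P.6) gives

$$\Gamma_i\le\frac{4^{-j}}{x_i+1/m}\qquad\text{for every } i.\tag{P.7}$$

For $j=0$, (P.7) holds without any feasibility condition. Let $j\le J$ be the largest integer such that $j=0$ or $j+1$ is feasible.

If $j=J$, then (ii) and $m<(J+1)^2\le4^J$ give

$$\sum_i\varphi_i\Gamma_i\le4^{-J}\sum_im^2\psi(x_i)^2\le9.$$

If $j<J$, then $k=j+2$ is not feasible. Since $\varphi_i\le x_i$ and $\Gamma_i\le1$, (P.7) gives

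$$\varphi_i\Gamma_i\le\min\{\varphi_i,4^{-j}\}\le\min\{\varphi_i,B/k\}.$$

The numbers on the right sum to less than $2B$. Otherwise, we could collect them greedily into $k$ groups, each with sum in $[B/k,2B/k)$, and $k$ would be feasible. This proves (P.5). □

Taking $\epsilon=S+300R/D^2$ makes the degree smaller than $D+1$. The zero estimator has error at most $1$. Together with Theorem 3.1, this determines the minimax error.

**Corollary 4.1** *(Minimax Rate at Every Degree). For all integers $n,D\ge1$,*

$$\epsilon_D^*\asymp\min\left\{1,\ \sqrt{\frac{I\log(1/\delta)}n}+\frac1{D^2}\sqrt{\frac I{n\delta}}\right\}.\tag{12}$$

The two rates of [1] are thus the endpoints of one family. The subgaussian endpoint is reached at degree $D\asymp\sqrt{R/S}=(\delta L)^{-1/4}$.

**Remark 4.1** *(Unbiasedness when $P=Q$).* The PM estimator is unbiased on-policy, and this property can be kept. At $P=Q$, the $\Gamma_i$ are deterministic and lie in $[0,1]$. So (9) differs from the sample mean by at most $\epsilon\sum_i\varphi_i\le\epsilon$. Subtracting this difference at every target changes neither the degree nor the derivatives, and adds at most $\epsilon$ to the error.

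## 5. Minimax rates under derivative constraints

In this section, we pass from polynomials to arbitrary smooth estimators. Taylor's formula transfers the lower bound, and inequality (3) transfers the upper bound. We use the convention $R/0=+\infty$.

**Theorem 5.1** *(Minimax Rate at Every Order of Smoothness). Let $\delta\le1/300$ and $n\ge I/\delta$. For every integer $r\ge2$ and every $\kappa\ge0$,*

$$\epsilon^*_{r,\kappa}\asymp S+\frac Rr\min\left\{\frac1r,\ \Big(\frac R\kappa\Big)^{\frac1{r-1}}\right\}.\tag{13}$$

*The constants do not depend on $r$, and the upper bound holds for every $n$.*

**Proof.** *Lower bound.* Here $S\le R\le1$. Step 1 in the proof of Theorem 3.1 gives the term $S$. For the other term, take the instance of Theorem 3.1 for degree $r-1$ and confidence parameter $3\delta$.

Let $\widehat\mu$ be $(\epsilon,\delta)$-accurate and $(r,\kappa,\delta)$-smooth. The point $Q$ lies in the relative interior of the finite-dimensional set $\mathcal P$, so the differentials $\mathrm D^k\widehat\mu(Q)$ exist for $k\le r$. For $t\in(0,1]$, define

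$$\widetilde\mu(P)=\widehat\mu(Q)+\sum_{k=1}^{r-1}\frac{t^{k-1}}{k!}\,\mathrm D^k\widehat\mu(Q)[P-Q,\dots,P-Q].$$

This estimator has degree at most $r-1$. By Taylor's formula, with probability at least $1-\delta$,

$$\big|t\widetilde\mu(P)+(1-t)\widehat\mu(Q)-\widehat\mu\big((1-t)Q+tP\big)\big|\le\frac{\kappa t^r}{r!}.$$

Using accuracy at $Q$ and at $(1-t)Q+tP$, we find that $\widetilde\mu$ is $\big(2\epsilon/t+\kappa t^{r-1}/r!,\ 3\delta\big)$-accurate. Theorem 3.1 gives, with $c_1=c/2$,

$$\frac{2\epsilon}t+\frac{\kappa t^{r-1}}{r!}\ge\frac{c_1R}{r^2}.$$

Choose

$$t=\min\Big\{1,\Big(\frac{c_1\,r!\,R}{2r^2\kappa}\Big)^{\frac1{r-1}}\Big\}.$$

Then $\epsilon\ge c_1Rt/(4r^2)$. Since $(r-1)!\ge(r/e)^{r-1}$ and $r^{1/(r-1)}\le2$, we have $t\ge\frac{c_1}{4e}\min\{1,r(R/\kappa)^{1/(r-1)}\}$. This proves the lower bound.

*Upper bound.* Use $\widehat\mu_\epsilon$ with

$$\epsilon=S+C_2\,\frac Rr\min\Big\{\frac1r,\Big(\frac R\kappa\Big)^{\frac1{r-1}}\Big\},\qquad C_2=2048^2eC_1.$$

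By Theorem 4.1, it is $(C_1\epsilon,\delta)$-accurate. Let $d$ be its degree. If $d<r$, its $r$-th derivative vanishes.

Otherwise, $r\le d\le2(d-1)\le32\sqrt{R/\epsilon}$, so $\epsilon\le1024R/r^2$. The minimum in the definition of $\epsilon$ must then equal its second entry. Since $\mu(P_t)$ is affine in $t$, we may apply (3) to the error. On the event (11), the $r$-th derivative of $\widehat\mu_\epsilon(P_t)$ is bounded by

$$C_1\epsilon\,\frac{(2d^2)^r}{r!}\le2048\,C_1R\Big(\frac{2048\,eR}{r\epsilon}\Big)^{r-1}\le2048\,C_1\kappa\Big(\frac{2048\,e}{C_2}\Big)^{r-1}\le\kappa.\qquad\square$$

For $r=2$, the theorem has a simple reading. Whenever the error lies between a large multiple of $S$ and a small multiple of $R$, the optimal estimators satisfy

$$\text{error}\times\text{curvature}\ \asymp\ \frac I{n\delta}.\tag{14}$$

A correction can therefore remove the factor $\delta^{-1/2}$ from the error only by placing a factor of nearly $\delta^{-1}$ in the curvature. At the subgaussian rate, the least curvature is of order $S/(L\delta)$.

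**Remark 5.1** *(Curvature of the PM Estimator).* Under the assumptions of Theorem 5.1, the estimator with weights (2) misses this optimum by at least a factor of order $L$. On $\{0,1\}$, take

$$f=\mathbb 1_{\{1\}},\qquad Q(1)=q=2\delta/n,\qquad P(1)=q+\sqrt{(I-1)q(1-q)},$$

so that $I_2(P\|Q)=I$. The weight (2) has second derivative $-2\lambda(1-\lambda)$ at $\omega=1$. With probability greater than $\delta$, the point $1$ is observed. The second derivative at $Q$, along the segment to $P$, then has magnitude at least $\lambda(1-\lambda)(I-1)(1-q)/\delta\asymp S/\delta$.

## 6. Related works

### 6.1. Importance weighting transformations

The closest work is [1], which supplies the unconstrained minimax rate and the harmonic weight used in (9). Other corrections with subgaussian guarantees include truncation [16], optimistic shrinkage ([19], analyzed in [1, Appendix E]), and logarithmic smoothing [18]. Log-sum-exponential [2] and betting methods [17] are further nonlinear approaches. Implicit exploration [8] is linear in the target, but its guarantees use a coverage measure different from $I_2$.

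Known minimax analyses, such as [1,13], place no constraint on how the estimate varies with the target. Recent trade-offs between accuracy and stability [5,9] concern perturbations of the data. We know of no earlier published trade-off between concentration and degree or curvature in the target policy. Table 1 compares the estimators discussed here.

**Table 1.** Worst-case orders for $n\ge I/\delta$.

| Estimator | Error | Degree | Curvature |
|---|---|---|---|
| IW | $R$ | $1$ | $0$ |
| Harmonic PM (2) | $S$ | not a polynomial | $\gtrsim S/\delta$ |
| Polynomial PM, $\epsilon=S$ | $S$ | $(\delta L)^{-1/4}$ (optimal) | $S/(L\delta)$ (optimal) |

### 6.2. Proof techniques

Bounding degree through Markov's inequality follows the polynomial method of Nisan and Szegedy [15]. Equation (P.3) is the Margulis–Russo formula. Its use to show that observed points must have influence resembles fingerprinting arguments [6].

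Markov inequalities on sets with gaps have a general potential-theoretic treatment [20]. Lemma 3.1 is an elementary version suited to taking expectations, and its proof uses the standard device of a rapidly decreasing polynomial multiplier.

Polynomials with the properties (8) are familiar from Chebyshev acceleration of regularization methods [7]. The identity $\mathbb E_Q[\omega]=1$ is exploited by empirical likelihood [12]. Elementary symmetric polynomials are used in [14] to test the mean of nonnegative data.

## 7. Discussion and conclusions

We have determined how smooth an off-policy estimator can be at a given accuracy. Degree $D$ improves the Chebyshev rate by a factor of order $D^2$, until the subgaussian rate is reached. The same polynomial estimator is optimal under derivative constraints of every order $r\ge2$.

The results have some limits. The constants are large and have not been optimized, so the construction establishes the rate and makes no claim of practical superiority. The rates are worst-case over $Q$: the hard instance has order $n\epsilon^2/(I\delta)$ points, and smaller action sets may allow smoother estimators. Smoothness is measured along mixtures of policies, whose scores need not be bounded, so (14) is compatible with the gradient bounds for bounded scores in [1, Section 5.3]. Finally, while (12) holds for every $n$, we have not settled whether (13) remains tight for $\kappa>0$ and $n<I/\delta$.

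## Appendix A. Proofs and derivations

### A.1. Proofs of Section 3

**Proof of Lemma 3.1.** Let $A$ be the expression in parentheses in (6). Put $\gamma=2^{-18}$, $C_0=2/\gamma^2$, and $h_1=hA/\gamma$. If $h_1>\gamma/D^2$, the right-hand side of (6) exceeds $2$. So assume $h_1\le\gamma/D^2$.

The rescaled polynomial $p_1(x)=p(\gamma x/A)$ satisfies

$$\int_{h_1}^1\mathbb 1\{|p_1(x)|>1\}\frac{\mathrm dx}{x^2}\le\gamma.\tag{P.8}$$

Let $G(x)=p_1(x)(1-x)^D$ and $M=\sup_{[0,1]}|G|$. The main task is to show that $M\le60$.

The function $H(\theta)=G(\sin^2\theta)$ is a trigonometric polynomial of degree at most $4D$. Call $\theta\in[0,\pi/2]$ *good* if $|p_1(\sin^2\theta)|\le1$, and *bad* otherwise. At good points,

$$|H(\theta)|\le\cos^{2D}\theta\le e^{-D\theta^2}.\tag{P.9}$$

*Step 1: bad points are sparse near zero.* Fix $\vartheta\in(0,\pi/2]$. Let $E$ be the set of bad $\theta\le\vartheta$ with $\sin^2\theta\ge h_1$. Changing variables in (P.8) gives $\int_E2\cos\theta\,\sin^{-3}\theta\,\mathrm d\theta\le\gamma$, and hence $\int_E\cos\theta\,\mathrm d\theta\le\gamma\vartheta^3/2$.

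Since $\cos\theta\ge1-\theta/\vartheta$ on $[0,\vartheta]$, the last integral is at least $|E|^2/(2\vartheta)$. Thus $|E|\le\sqrt\gamma\,\vartheta^2$. The points with $\sin^2\theta<h_1$ have measure at most $\frac\pi2\sqrt{h_1}$. Altogether,

$$|\{\theta\le\vartheta:\theta\text{ is bad}\}|\le\frac1{256}\Big(\frac1D+\vartheta^2\Big).\tag{P.10}$$

*Step 2: interpolation near a maximum.* Choose $\theta_*\in[0,\pi/2]$ with $|H(\theta_*)|=M$. Take a closed subinterval of $[0,\pi/2]$ that contains $\theta_*$ and has length

$$\ell=\frac1{64}\Big(\frac1D+\theta_*^2\Big).$$

On this interval, $|\theta^2-\theta_*^2|\le\pi\ell$. By (P.10), its bad points have measure at most $(64+\pi)\ell/256\le\ell/2$.

Let $k=\lceil8eD\ell\rceil$. The good points of the interval form a closed set of measure at least $\ell/2$. We can therefore choose good points $\theta_1<\dots<\theta_k$ in it with $|\theta_i-\theta_j|\ge|i-j|\ell/(2k)$. Their Lagrange coefficients at $\theta_*$ satisfy

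$$\sum_{j}\prod_{i\ne j}\frac{|\theta_*-\theta_i|}{|\theta_j-\theta_i|}\le\sum_{j=1}^k\frac{(2k)^{k-1}}{(j-1)!\,(k-j)!}=\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k.$$

The interpolation remainder is at most

$$\frac{\|H^{(k)}\|_\infty\,\ell^k}{k!}\le M\Big(\frac{4eD\ell}k\Big)^k\le\frac M2.$$

Using (P.9) at the nodes, we get

$$M\le2(4e)^ke^{\pi D\ell-D\theta_*^2}\le8e\cdot e^{56D\ell-D\theta_*^2}\le8e^2\le60.$$

*Step 3: conclusion.* By (3), $|G(h_1)-G(0)|\le8D^2Mh_1$. Moreover, $G(0)=p_1(0)$ and

$$|p_1(h_1)-G(h_1)|\le M\big((1-h_1)^{-D}-1\big)\le2MDh_1.$$

Therefore $|p(h)-p(0)|=|p_1(h_1)-p_1(0)|\le600D^2h_1\le C_0D^2hA$. □

### A.2. Proofs of Section 4

**Proof of Lemma 4.1.** Write $x_i(t)$ for the value of $x_i$ at $P_t$. Let $x_i^*=\max\{x_i(0),x_i(1)\}$ and $\Delta_i=x_i(1)-x_i(0)$. Then

$$\sum_i\mathbb E\,x_i(t)^2\le\frac1m,\qquad \sum_i\mathbb E\,(x_i^*)^2\le\frac2m,\qquad |\Delta_i|\le x_i^*.$$

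For $x\ge0$, we have $\psi(x)\le\min\{x,1/m\}$, $\varphi(x)\le mx^2$, and $0\le\varphi'(x)\le2mx$.

*(i)* Fix $t$ and $g$. The bias is at most $\sum_i\mathbb E\varphi(x_i)\le1$. Apply (5) with $b=v=1/m$ and $u=3L\le3m$. The total error is at most $1+\sqrt6+1\le5$, except with probability $2\delta^3$.

Take a grid of $\lceil1/\delta\rceil$ points within distance $\delta/2$ of every $t\in[0,1]$. The bound holds on the whole grid, for both choices of $g$, except with probability $8\delta^2$.

Since $\psi(x)=x-\varphi(x)$, both errors are Lipschitz in $t$ with constant

$$V=\sum_{g\in\{f,1\}}\Big|\sum_i\big(\Delta_ig(y_i)-\mathbb E[\Delta_ig(y_i)]\big)\Big|+2m\sum_i(x_i^*)^2.$$

We have $\mathbb EV\le2\sqrt{2/m}+4\le6$. So $V\le24/\delta$, except with probability $\delta/4$. This gives (i), with constant $5+12$.

*(ii)* The variables $m^2\psi(x_i^*)^2$ are independent, lie in $[0,1]$, and have total mean at most $2m$. By Chernoff's bound, their sum exceeds $9m$ with probability at most $e^{2(e-1)m-9m}\le\delta^5$. Since $\psi$ is increasing, (ii) follows for all $t$.

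*(iii)* Fix $t$, and let $\|\cdot\|$ denote the $L^2$ norm of a random variable. Write $z_l=\zeta_l+40/n$. The $\zeta_l$ are independent and centered, with variance at most $1/(nm)$. Orthogonality gives $\|\sigma_k(\zeta)\|^2\le m^{-k}/k!$. Expanding $\sigma_j(z)$ in terms of the $\sigma_k(\zeta)$, we obtain for $j\le J$

$$\|j!\,\sigma_j(z)\|\le\sum_{k=0}^j\frac{j!\,40^{j-k}}{(j-k)!}\cdot\frac{m^{-k/2}}{\sqrt{k!}}=\sum_{k=0}^j\binom jk40^{j-k}\sqrt{\frac{k!}{m^k}}\le41^j.$$

The same bound holds for $G_{ij}=j!\,\sigma_j(z_{-i})$, which is independent of $x_i$. Bounding a maximum of squares by their sum gives $\|\max_ix_i|G_{ij}|\|\le41^j/\sqrt m$.

Next, $G_{i0}=1$ and $G_{ij}=j!\,\sigma_j(z)-jz_iG_{i,j-1}$ for $j\ge1$. Also $\mathbb Ez_i^2\le\mathbb Ex_i^2$, because $40/n\le1/(n\epsilon)=\mathbb Ex_i$. Hence

$$\big\|\max_i|G_{ij}|\big\|\le41^j+\frac{j\,41^{j-1}}{\sqrt m}\le2\cdot41^j.$$

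Together, these bounds give $\|\max_i|u_{ij}|\|\le3\cdot41^j/\sqrt m$ for every $t$.

Each $u_{ij}$ has degree at most $j+1$ in $t$. By (4),

$$\mathbb E\max_i\sup_tu_{ij}^2\le\frac{9(j+2)^2\,41^{2j}}m\le\frac{36\cdot82^{2j}}m.$$

Since $U_j^2=256\cdot200^{2j}/(m\delta)$, property (iii) fails with probability at most $\frac{36}{256}\delta\sum_{j\ge0}0.41^{2j}\le\delta/4$.

The total failure probability is at most $8\delta^2+\delta/4+\delta^5+\delta/4\le\delta$. □

**Proof of Lemma 4.2.** Let $\rho=\|v\|_2$. The case $\rho=0$ is trivial. Otherwise, we show by induction that $\sigma_j(v)\ge2\rho\,\sigma_{j-1}(v)>0$ for $1\le j\le J$.

The power sums $\pi_k=\sum_lv_l^k$ satisfy $|\pi_k|\le\rho^k$ for $k\ge2$. Newton's identity and the induction hypothesis give

$$j\sigma_j=\sum_{k=1}^j(-1)^{k-1}\pi_k\sigma_{j-k}\ge\Big(\pi_1-\sum_{k\ge2}\frac{\rho^k}{(2\rho)^{k-1}}\Big)\sigma_{j-1}=(\pi_1-\rho)\,\sigma_{j-1}\ge2J\rho\,\sigma_{j-1}.\qquad\square$$

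## References

[1] A. M. Metelli, A. Russo, M. Restelli, Minimax off-policy evaluation and learning with subgaussian and differentiable importance weighting, Artif. Intell. 348 (2025) 104419.

[2] A. Behnamnia, G. Aminian, A. Aghaei, C. Shi, V. Y. F. Tan, H. R. Rabiee, Log-sum-exponential estimator for off-policy evaluation and learning, arXiv:2506.06873, 2025.

[3] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, 1995.

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[5] A. Chakraborty, Y. Luo, R. F. Barber, Stability and accuracy trade-offs in statistical estimation, arXiv:2601.11701, 2026.

[6] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan, Robust traceability from trace amounts, in: FOCS, 2015.

[7] H. W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer, 1996.

[8] G. Gabbianelli, G. Neu, M. Papini, Importance-weighted offline learning done right, in: ALT, 2024.

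[9] A. Q. Jaffe, C. Yang, N. García Trillos, B. Sen, Optimal tradeoffs between variance and sensitivity, via Hellinger-Kantorovich geometry, arXiv:2610.35858, 2026.

[10] M. Jaggi, Revisiting Frank-Wolfe: projection-free sparse convex optimization, in: ICML, 2013.

[11] S. Kakade, J. Langford, Approximately optimal approximate reinforcement learning, in: ICML, 2002.

[12] N. Karampatziakis, J. Langford, P. Mineiro, Empirical likelihood for contextual bandits, in: NeurIPS, 2020.

[13] C. Ma, B. Zhu, J. Jiao, M. J. Wainwright, Minimax off-policy evaluation for multi-armed bandits, arXiv:2101.07781, 2021.

[14] J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith, Combining e-values using demi-supermartingales, arXiv:2603.10329, 2026.

[15] N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complex. 4 (1994) 301–313.

[16] M. Papini, A. M. Metelli, L. Lupo, M. Restelli, Optimistic policy optimization via multiple importance sampling, in: ICML, 2019.

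[17] J. J. Ryu, J. Kwon, B. Koppe, K.-S. Jun, Improved offline contextual bandits with second-order bounds: betting and freezing, in: COLT, 2025.

[18] O. Sakhi, I. Aouali, P. Alquier, N. Chopin, Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning, in: NeurIPS, 2024.

[19] Y. Su, M. Dimakopoulou, A. Krishnamurthy, M. Dudík, Doubly robust off-policy evaluation with shrinkage, in: ICML, 2020.

[20] V. Totik, Metric properties of harmonic measures, Mem. Am. Math. Soc. 184 (2006).
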